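# Pruning the Partitions Induced by Golog Programs: A Fractional-Exponential Limit in a Logistics Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QGolog interpreter of Beck and Lakemeyer learns over a first-order partition of the states that is computed from the program. Many formulas of this partition are unsatisfiable, and their BDD algorithm removes some of them. We determine how far such pruning can go in a variant of their logistics domain with one-way roads, depots, one truck and one initially loaded box. The program consists of $n$ freely chosen actions. We show that the number of satisfiable formulas is a tower of exponentials of height $n+\tau+o(1)$, where $\tau$ lies between 2.29 and 2.33 and is not computable. If only finite instances count, every pruning algorithm keeps, for large $n$, at least a fixed fractional exponential of the number of formulas that are needed. Conversely, every positive fractional exponential is achieved as an upper bound by some algorithm. If infinite instances count too, the fraction can tend to zero, but not at a computable rate. In both settings polynomial and quasi-polynomial overheads are impossible, whatever the running time, and no pruning algorithm is optimal. The bounds concern methods that keep all distinctions made by the induced partition.

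*Keywords:* Situation Calculus, Golog, State Abstraction, Lower Bounds

## 1 Introduction

A reinforcement learner that follows a Golog program only has to distinguish situations that differ in ways relevant to the program. Beck and Lakemeyer [1] compute such distinctions in advance. Every finite program $\delta$ induces a partition $\mathcal P(\delta)$, a set of mutually exclusive and exhaustive first-order formulas, which we call *cells*. Their construction also produces many cells that describe no situation at all. They avoid some of these by means of first-order BDDs, and they note that their rewrite rules are incomplete and that better node orderings would remove more.

This paper asks how close any such method can come to keeping only the satisfiable cells. The undecidability of first-order logic does not answer the question. One can hide a hard sentence in a test, but that says nothing about a fixed, ordinary family of programs. Even if satisfiability is undecidable for such a family, the hard cells might be so rare that keeping them costs almost nothing.

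We answer the question for the logistics domain of [1], extended by one-way roads and depots and used with one truck and one initially loaded box. The program $\delta_n$ lets the agent choose $n$ actions. The answer is expressed by the fractional iterates $\exp^\alpha$ of $x\mapsto 2^x$. For instance, applying $\exp^{1/2}$ twice gives $2^x$.

Let $N$ be the number of cells of $\mathcal P(\delta_n)$ that occur in finite instances. Every algorithm that keeps these cells keeps at least $\exp^\alpha(N)$ cells, for some $\alpha>0$ and all large $n$. For every $\alpha>0$, some such algorithm keeps at most $\exp^\alpha(N)$ (Theorem 6.1). When all instances count, as in [1], one algorithm makes $\alpha$ tend to zero, but no algorithm does so at a computable rate (Theorem 6.3). The lower bounds hold for every computable choice of orderings, rewrite rules and theorem provers. The upper bounds depend on the setting: with one additional fixed test on the initial situation, at most $n+2$ cells occur in finite instances, yet every pruning algorithm keeps a tower of height $n-O(1)$ (Theorem 6.5).

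The reason for the lower bounds is that mistakes propagate. Every set of satisfiable cells for $\delta_n$ gives rise to a satisfiable cell for $\delta_{n+1}$, and this accounts for almost all of the growth. A rough count for a long program therefore reveals exactly which cells of a shorter program are satisfiable.

Sections 2 and 3 supply the background. Section 4 introduces the domain, Section 5 counts its satisfiable cells, and Section 6 proves the bounds on pruning. Related work and conclusions follow.

## 2 Golog Programs and Their Partitions

We recall the part of [1] that we need. Formulas are situation-suppressed. For sets of formulas, $S\otimes S'$ is the set of pairwise conjunctions. For $S=\{\phi_1,\dots,\phi_k\}$, the set $\mathfrak E_x S$ consists of the $2^k$ conjunctions $\bigwedge_i(\neg)\exists x.\phi_i$. The partition $\mathcal P^{rew}$ has one formula for each reward value, and $Regr_a(\phi)$ holds just when $\phi$ holds after the action $a$. Induced partitions are defined by

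$$
\begin{aligned}
\mathcal P(nil)&=\mathcal P^{rew},\\
\mathcal P([a;\delta])&=\big(\{Poss(a)\wedge Regr_a(\phi)\mid\phi\in\mathcal P(\delta)\}\otimes\mathcal P^{rew}\big)\cup\{\neg Poss(a)\},\\
\mathcal P([\vartheta?;\delta])&=(\{\vartheta\}\otimes\mathcal P(\delta))\cup\{\neg\vartheta\},\\
\mathcal P([\mathbf{nondet}(\eta_1,\dots,\eta_k);\delta])&=\textstyle\bigotimes_i\mathcal P([\eta_i;\delta]),\\
\mathcal P([\mathbf{pick}(x,\eta);\delta])&=\mathfrak E_x\,\mathcal P([\eta;\delta]).
\end{aligned}
$$

The objects are named by countably many distinct constants. An *instance* is an interpretation of the fluents in the initial situation over these objects. Its theory is a complete initial theory in the sense of [1]. An instance is *finite* if every fluent has a finite extension.

By the Löwenheim–Skolem theorem, a sentence holds in some instance iff it is consistent with the unique names axioms. Hence proof search eventually refutes exactly the sentences that hold in no instance.

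## 3 Heights and Fractional Exponentials

Logarithms are binary, and $\log^{(j)}$ is the $j$-fold logarithm.

**Definition 3.1**
The *height* of $x\ge0$ is given by $H(x)=x$ for $x\le1$ and $H(x)=1+H(\log x)$ for $x>1$. For $\alpha\ge0$, let
$$\exp^\alpha(x)=H^{-1}(H(x)+\alpha).$$

The function $H$ is an increasing bijection of $[0,\infty)$, and both $H$ and $H^{-1}$ are computable. Since $H(2^x)=H(x)+1$, we have $\exp^1(x)=2^x$. Also, $\exp^\alpha\circ\exp^\beta=\exp^{\alpha+\beta}$.

**Lemma 3.2**
1. If $1\le x\le y$, then $H(y)-H(x)\le3(y-x)/x$.
2. If $x\ge2$, then $H(2x)-H(x)\le3/\log x$.
3. If $H(x_n)\ge n$ and $H(y_n)\ge H(x_n)+1/n$ for all large $n$, then $\log^{(j)}y_n-\log^{(j)}x_n\to\infty$ for every fixed $j$.

*Proof.* The function $H$ is continuous and piecewise smooth, with $H'=1$ on $(0,1)$ and $H'(x)=H'(\log x)/(x\ln2)$ beyond. Thus $H'\le1/\ln2$ on $(0,2)$. By induction this holds everywhere, because $x\ln2>1$ for $x\ge2$. It follows that $H'(x)\le1/(x\ln^22)<3/x$ for $x>1$, which gives (1).

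For (2), apply (1) to $\log x$ and $1+\log x$. For (3), apply (1) to the two $j$-fold logarithms. Their difference is at least $H^{-1}(n-j)/(3n)$, which tends to infinity. ∎

For $j=2$, part (3) says that $y_n$ eventually exceeds every power of $x_n$. For $j=3$, it says that $y_n$ eventually exceeds every quasi-polynomial $2^{(\log x_n)^k}$.

## 4 A Logistics Domain with Roads

We fix a box $b$ and a truck $t$. The fluents $boxIn$, $truckIn$ and $loaded$ change as in [1, Section 9.2]:

- $load(b,t)$ is possible iff the box and the truck are in a common city. Afterwards the box is on the truck and in no city.
- $unload(b,t)$ is possible iff the box is on the truck. It takes the box off and puts it in the truck's city.
- After $drive(t,c)$ the truck is in $c$ and nowhere else.

We add two fluents $road$ and $depot$, which no action changes, and let
$$Poss(drive(t,c))\equiv\exists c'.\,truckIn(t,c')\wedge road(c',c)\wedge c'\ne c.$$
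The reward is $5$ if $\exists c.\,boxIn(b,c)\wedge depot(c)$ holds, and $-1$ otherwise. The programs are $\delta_0=nil$ and
$$\delta_{n+1}=[\mathbf{nondet}(\mathbf{pick}(c,drive(t,c)),\ load(b,t),\ unload(b,t));\ \delta_n].$$
They are started in instances that satisfy
$$Ready\;\equiv\;loaded(b,t)\wedge\neg\exists c.\,boxIn(b,c)\wedge\exists!c.\,truckIn(t,c).$$
Equivalently, one may run $[Ready?;\delta_n]$ in arbitrary instances, which only adds the cell $\neg Ready$.

**Definition 4.1**
$\mathrm{Sat}_n$ is the set of cells of $\mathcal P(\delta_n)$ that hold in some instance of $Ready$. $\mathrm{Fin}_n$ is the set of those that hold in some finite instance of $Ready$.

A *pruner* is an algorithm that, for every $n$, halts with a set $\Pi(n)\subseteq\mathcal P(\delta_n)$. It is *sound* if always $\Pi(n)\supseteq\mathrm{Sat}_n$, and *finitely sound* if always $\Pi(n)\supseteq\mathrm{Fin}_n$.

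Our main lower bounds hold for every computable upper bound on $|\mathrm{Sat}_n|$ or $|\mathrm{Fin}_n|$. They therefore also cover algorithms that rewrite the cells, as long as distinct satisfiable cells stay separate. The number of terminal nodes of the BDD computed in [1] is such an upper bound.

### 4.1 What a Cell Records

A *map* is a countable directed graph without loops, some of whose vertices are depots. We call the vertices *places* and write $v\to w$ for an edge. Every instance defines a map through its roads between distinct objects. Up to isolated places, every map arises from an instance, and finite maps correspond to finite instances.

From $Ready$ the program reaches two kinds of states. In a *loaded* state the truck is at some place $v$ and carries the box. In a *parked* state the truck is at $w$ and the box is at $u$. The reward of a parked state is $val(u)$, which is $5$ for a depot and $-1$ otherwise. Let $c_n(v)$ and $p_n(w,u)$ be the cells of $\mathcal P(\delta_n)$ that hold in these states.

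By Section 2, a cell of $\mathcal P([a;\delta_n])$ either says that $a$ is impossible, which we write as $\bot$, or specifies the current reward and the cell reached by $a$. We may therefore identify a cell of $\mathcal P(\delta_{n+1})$ with a triple. It consists of a set of such entries for $drive$, one entry for $load$ and one for $unload$. The set for $drive$ contains $\bot$ in every state, since the truck cannot drive to its own place.

With $\langle r,X\rangle=\{\bot\}\cup(\{r\}\times X)$, we have $c_0(v)=-1$, $p_0(w,u)=val(u)$, and

$$c_{n+1}(v)=\Big(\big\langle-1,\{c_n(w)\mid v\to w\}\big\rangle,\ \bot,\ \big(-1,p_n(v,v)\big)\Big),\tag{4.1}$$

$$p_{n+1}(w,u)=\Big(\big\langle val(u),\{p_n(w',u)\mid w\to w'\}\big\rangle,\ L,\ \bot\Big),\tag{4.2}$$

where $L=(val(u),c_n(u))$ if $w=u$, and $L=\bot$ otherwise.

Thus $\mathrm{Sat}_n$ is the set of values of $c_n(v)$ over all maps, and $\mathrm{Fin}_n$ is the set of values over finite maps. In a finite map $c_n(v)$ can be computed, so $\mathrm{Fin}_n$ can be enumerated. For any cell $\phi\in\mathcal P(\delta_{n+1})$, let $next(\phi)\subseteq\mathcal P(\delta_n)$ be the set of cells that occur in its first component.

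**Lemma 4.2**
The cell $c_n(v)$ depends only on the part of the map reachable from $v$. From $c_{n+1}(v)$ one can compute $val(v)$ and $c_n(v)$.

*Proof.* The first claim follows from (4.1) and (4.2) by induction. The cell $c_{n+1}(v)$ contains $p_n(v,v)$. This equals $val(v)$ if $n=0$, and otherwise contains $val(v)$ in its second component.

Finally, we show simultaneously that $c_n(v)$ is computable from $c_{n+1}(v)$, and $p_n(w,u)$ from $p_{n+1}(w,u)$ and $val(u)$. This is clear for $n=0$. In the inductive step, apply the hypothesis to every cell that occurs in (4.1) and (4.2). ∎

### 4.2 Satisfiability of Cells Is Undecidable

The agent can use the box to mark a place. We exploit this with the spy-point technique of hybrid logic [3, 12]. Consider properties of states built from *true*, Boolean connectives and the following constructs:

- $\Diamond\psi$: some possible $drive$ leads to a state that satisfies $\psi$. We write $\Box\psi$ for $\neg\Diamond\neg\psi$.
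- $\downarrow\!\psi$: $unload$ is possible and leads to a state that satisfies $\psi$.
- $home$: $load$ is possible.

The *depth* of a property is its nesting depth in these three constructs. If $n$ is at least the depth of $\psi$, then the truth of $\psi$ in a state can be read off its cell in $\mathcal P(\delta_n)$, by recursion through the triples. The same recursion defines when an arbitrary cell, satisfiable or not, *asserts* $\psi$.

We use two facts about finite sets of Wang tiles. From a Turing machine one can compute a tile set that tiles $\mathbb Z^2$ iff the machine does not halt on empty input [2]. It is undecidable whether a tile set has a tiling that is periodic in both coordinates [9].

**Lemma 4.3**
From a tile set $Q$ one can compute a property $\Phi_Q$ such that:
1. $\Phi_Q$ holds in a loaded state of some map iff $Q$ tiles $\mathbb Z^2$;
2. $\Phi_Q$ holds in a loaded state of some finite map iff $Q$ has a periodic tiling.

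Consequently, neither $n\mapsto\mathrm{Sat}_n$ nor $n\mapsto\mathrm{Fin}_n$ is computable.

*Proof.* The property $h_i=\Diamond^i true\wedge\neg\Diamond^{i+1}true$ says that the longest walk from the truck's place has length $i$. For $0\le i\le k=9|Q|$, define the *label*
$$\ell_i=\Diamond h_i\wedge\neg h_{i+1}\wedge\bigwedge_{j\le k,\ j\ne i}\neg\Diamond h_j.$$
The labels are mutually exclusive and depend only on the truck's place. Call one of them $hub$, and index the others by the pairs $(a,q)\in(\mathbb Z/3)^2\times Q$. Let $pos_a$, $tile_q$ and $grid$ be the disjunctions of the latter labels with the given $a$, with the given $q$, and without restriction.

Let $x=(1,0)$ and $y=(0,1)$. For $z\in\{\pm x,\pm y\}$, a *$z$-successor* of a place satisfying $pos_a$ is a successor satisfying $pos_{a+z}$. Put
$$[z]\psi=\bigwedge_a\big(pos_a\supset\Box(pos_{a+z}\supset\psi)\big).$$
Let $match$ be the conjunction, over $q\in Q$ and $z\in\{x,y\}$, of $tile_q\supset[z]\bigvee_{q'}tile_{q'}$, where $q'$ ranges over the tiles that may follow $q$ in direction $z$. Then $\Phi_Q$ is the conjunction of

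(a) $hub\wedge\Diamond grid$,

(b) $\downarrow\!\Box\big(grid\supset\Box(grid\supset\Diamond home)\big)$,

(c) $\Box\big(grid\supset\Box(grid\supset\ \downarrow\!\Box(hub\supset\Diamond home))\big)$,

(d) $\Box\Big(grid\supset\big(match\ \wedge\downarrow\![x][y][-x][-y]home\wedge\bigwedge_z(\neg[z]\mathit{false}\ \wedge\downarrow\![z][-z]home)\big)\Big)$.

Suppose that $\Phi_Q$ holds in the loaded state at $s$. Let $G$ be the set of successors of $s$ that satisfy $grid$. It is nonempty by (a). Let $v\in G$, and let $w$ be a successor of $v$ that satisfies $grid$. By (b) we have $w\to s$. By (a) and (c) we then have $s\to w$, so $w\in G$.

By (d), every $v\in G$ has a $z$-successor $w$. Moreover, $w$ has a $(-z)$-successor, which must be $v$. Applying (d) at $w$ in direction $-z$ shows that $w$ is the only $z$-successor of $v$. The successors in directions $z$ and $-z$ therefore define mutually inverse permutations of $G$. By (d) again, the permutations for $x$ and $y$ commute. So $\mathbb Z^2$ acts on $G$, and by $match$ the tile labels along an orbit form a tiling. If $G$ is finite, this tiling is periodic.

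Conversely, take a tiling of $\mathbb Z^2$, or of a torus whose side lengths are multiples of 3. Use its points as places, and join neighbouring points in both directions. Add a place $s$ joined in both directions to every point, and a path $g_k\to\dots\to g_0$. Give $s$ and each point one more edge, leading to $g_i$, where $\ell_i$ is the intended label. The intended label of $s$ is $hub$. That of a point consists of its coordinates modulo 3 and its tile.

Since $s$ and all points lie on cycles, $h_i$ holds only at $g_i$. Hence $s$ and the points have their intended labels, and the $g_i$ have none. Conditions (a)–(d) now hold at $s$. In the case of a torus the map is finite.

For the last claim, let $n$ be the depth of $\Phi_Q$. Checking whether some cell of $\mathrm{Sat}_n$ or of $\mathrm{Fin}_n$ asserts $\Phi_Q$ would decide the respective tiling problem. ∎

## 5 Counting the Satisfiable Cells

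Throughout this section, $K$ stands for either $\mathrm{Sat}$ or $\mathrm{Fin}$. We first show that $|K_n|$ satisfies an almost exact recurrence.

**Lemma 5.1**
If $\phi\in K_{n+1}$, then $next(\phi)\subseteq K_n$. Every $S\subseteq K_n$ equals $next(\phi)$ for at least two cells $\phi\in K_{n+1}$. In particular, $|K_{n+1}|\ge2^{1+|K_n|}$.

*Proof.* The first claim follows from (4.1). For the second, choose for each cell in $S$ a map and a place that realize it. Take the disjoint union of these maps, and add a new place $v$ with edges to the chosen places. By Lemma 4.2 their cells are unchanged, so $next(c_{n+1}(v))=S$. Making $v$ a depot or not gives two different cells. The construction preserves finiteness. ∎

A cell also records what the agent can find out after leaving the box behind. The next lemma shows that this adds little. Without the box, the agent can only explore the branching of the roads until it returns.

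**Definition 5.2**
*Return patterns* are defined by $\rho_0(w,v)=*$ and
$$\rho_{i+1}(w,v)=\begin{cases}\mathsf{back}&\text{if }w=v,\\ \{\rho_i(w',v)\mid w\to w'\}&\text{otherwise.}\end{cases}$$

The values of $\rho_i$ lie in an explicit set of size $r_i$, where $r_0=1$ and $r_{i+1}=1+2^{r_i}$. Since $|K_0|=1$, Lemma 5.1 and induction give
$$r_{n-1}+2\le r_n\le|K_n|\quad\text{and}\quad|K_n|\ge4\qquad(n\ge1).\tag{5.1}$$

**Lemma 5.3**
For $n\ge1$, the cell $c_{n+1}(v)$ can be computed from $val(v)$ and the two sets
$$S_n=\{c_n(w)\mid v\to w\},\qquad R_{n-1}=\{\rho_{n-1}(w,v)\mid v\to w\}.$$

*Proof.* By Lemma 4.2 we can compute the analogous sets $S_i$ for all $i\le n$. By induction $\rho_{i+1}$ determines $\rho_i$, so we can also compute $R_i$ for all $i\le n-1$.

For $i=0,\dots,n$ we compute $c_i(v)$, $p_i(v,v)$, and a table $f_i$ such that $p_i(w,v)=f_i(\rho_i(w,v))$ for all $w$. For $i=0$ only $val(v)$ is needed. Let $i<n$.

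- By (4.1), $c_{i+1}(v)$ is given by $S_i$ and $p_i(v,v)$.
- By (4.2), $p_{i+1}(v,v)$ is given by $val(v)$, the image $f_i[R_i]$ and $c_i(v)$.
- The next table is given by $f_{i+1}(\mathsf{back})=p_{i+1}(v,v)$ and, for a set $X$ of patterns, $f_{i+1}(X)=(\langle val(v),f_i[X]\rangle,\bot,\bot)$.

Finally, (4.1) gives $c_{n+1}(v)$ from $S_n$ and $p_n(v,v)$. ∎

We let this procedure return an arbitrary cell when its input is ill-formed. For $X\subseteq\mathcal P(\delta_n)$, let $Ext_n(X)$ be the set of its outputs over both reward values, all $S_n\subseteq X$ and all sets $R_{n-1}$ of patterns. The operation $Ext_n$ is computable and involves no theorem proving.

**Lemma 5.4**
Let $m\ge1$ and $K_m\subseteq X_m\subseteq\mathcal P(\delta_m)$, and put $X_{n+1}=Ext_n(X_n)$ for $n\ge m$. Then for all $n\ge m$,
$$K_n\subseteq X_n\quad\text{and}\quad H(|X_n|)-n\le H(|X_m|+r_{m-1}+2)-m.$$

*Proof.* The inclusion follows by induction from Lemmas 5.1 and 5.3. Put $y_n=|X_n|+r_{n-1}+2$. Counting inputs gives
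$$|X_{n+1}|\le2^{1+|X_n|+r_{n-1}}=2^{y_n-1}.$$
By (5.1), $r_n+2\le y_n\le2^{y_n-1}$. Hence $y_{n+1}\le2^{y_n}$, and $H(y_n)-n$ is nonincreasing. ∎

**Theorem 5.5**
The sequence $H(|K_n|)-n$ increases to a finite limit $\tau_K$. For all $n\ge1$,
$$|K_n|\ \le\ H^{-1}(n+\tau_K)\ \le\ |K_n|+r_{n-1}+2\ \le\ 2|K_n|.\tag{5.2}$$

*Proof.* The sequence increases by Lemma 5.1. For every $m\ge1$, Lemma 5.4 with $X_m=K_m$ bounds it by $H(|K_m|+r_{m-1}+2)-m$. This gives the limit and the first two inequalities. The third is (5.1). ∎

**Example 5.6**
The cell $c_1(v)$ records whether $v$ is a depot and whether it has a successor, so $|K_1|=4$. Since $S_1$ determines $R_0$, Lemmas 5.1 and 5.3 give $|K_2|=32$. Further, $|K_3|\ge2^{33}$ and $r_1=3$. Hence $33\le H^{-1}(2+\tau_K)\le37$, which yields
$$2.29<\tau_K<2.33.$$

The unpruned sizes $N_n=|\mathcal P(\delta_n)|$ satisfy $N_0=2$ and $N_{n+1}=2^{2N_n+1}(2N_n+1)^2$. So $N_1=800$, and $2^{N_n}\le N_{n+1}\le2^{3N_n}/3$ for $n\ge1$. It follows that $H(800)\le H(N_n)-n+1\le H(2400)$, and thus
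$$n+3.77<H(N_n)<n+3.86.$$

The unpruned partition therefore has more than $\exp^{1.4}(|K_n|)$ cells for $n\ge1$. Iterating $Ext$ from the 32 cells of $K_2$ gives an explicit sound pruner. It keeps at most $\exp^{0.05}(|K_n|)$ cells for $n\ge2$, because $H(37)-H(32)<0.05$.

### 5.1 From Approximate Counts to Exact Answers

A single cell at level $m$ affects at least $2^{|K_m|}$ cells at level $m+1$. The uncertainty in (5.2) at that level is much smaller: by (5.1),
$$r_m+5<2^{|K_m|}\qquad(m\ge1).\tag{5.3}$$
This lets us turn approximate counts into exact information.

**Lemma 5.7**
There are algorithms that take integers $m\ge1$ and $Y$ as input and behave as follows.
1. If $|\mathrm{Fin}_{m+1}|-2^{|\mathrm{Fin}_m|}<Y\le|\mathrm{Fin}_{m+1}|$, the first algorithm outputs $\mathrm{Fin}_m$.
2. If $Y\ge|\mathrm{Sat}_{m+1}|$, the second algorithm outputs a superset of $\mathrm{Sat}_m$. If in addition $Y<|\mathrm{Sat}_{m+1}|+2^{|\mathrm{Sat}_m|}$, the output equals $\mathrm{Sat}_m$.

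*Proof.* (1) Enumerate $Y$ distinct cells $\phi\in\mathrm{Fin}_{m+1}$, and output the union of the sets $next(\phi)$. This is a subset of $\mathrm{Fin}_m$. Suppose that it misses some $\psi\in\mathrm{Fin}_m$. By Lemma 5.1, at least $2\cdot2^{|\mathrm{Fin}_m|-1}$ cells $\phi\in\mathrm{Fin}_{m+1}$ have $\psi\in next(\phi)$. None of them was enumerated, which contradicts the lower bound on $Y$.

(2) Let $U_i^s$ be the set of cells $\phi\in\mathcal P(\delta_i)$ for which $s$ steps of proof search do not refute $Ready\wedge\phi$. It contains $\mathrm{Sat}_i$, with equality for all large $s$. Compute
$$x_s=\sum_{S\subseteq U^s_m}\max\Big(1,\ \big|\{\phi\in U^s_{m+1}\mid next(\phi)=S\}\big|\Big),$$
and output $U^s_m$ for the first $s$ with $x_s\le Y$. By Lemma 5.1, $x_s=|\mathrm{Sat}_{m+1}|$ for large $s$, so the algorithm halts.

Suppose that the output contains some $\psi\notin\mathrm{Sat}_m$. The sets $S\subseteq\mathrm{Sat}_m$ contribute at least $|\mathrm{Sat}_{m+1}|$ to $x_s$, and the corresponding sets $S\cup\{\psi\}$ contribute at least $2^{|\mathrm{Sat}_m|}$. Hence $Y\ge|\mathrm{Sat}_{m+1}|+2^{|\mathrm{Sat}_m|}$. ∎

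A real is *approximable from below* if it is the supremum of a computable sequence of reals, and *approximable from above* if it is the infimum of one. A real with both properties is computable.

**Theorem 5.8**
The constant $\tau_{\mathrm{Fin}}$ is approximable from below, and $\tau_{\mathrm{Sat}}$ is approximable from above. Neither is computable, and $\tau_{\mathrm{Fin}}<\tau_{\mathrm{Sat}}$.

*Proof.* We have $\tau_{\mathrm{Fin}}=\sup_n(H(|\mathrm{Fin}_n|)-n)$, and the sets $\mathrm{Fin}_n$ can be enumerated. By (5.2) and Lemma 3.2(2),
$$\tau_{\mathrm{Sat}}=\inf_{n\ge1,\,s}\big(H(2|U_n^s|)-n\big).$$
This proves the first sentence.

Suppose that $\tau_K$ is computable. Then so is $E=H^{-1}(m+1+\tau_K)$, uniformly in $m\ge1$.

- If $K=\mathrm{Fin}$, compute an integer $Y\in[E-r_m-4,\ E-r_m-2]$. By (5.2), $|K_{m+1}|-r_m-4\le Y\le|K_{m+1}|$.
- If $K=\mathrm{Sat}$, compute an integer $Y\in[E,E+2]$. By (5.2), $|K_{m+1}|\le Y\le|K_{m+1}|+r_m+4$.

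In either case, (5.3) and Lemma 5.7 let us compute $K_m$, contrary to Lemma 4.3.

Finally, $\tau_{\mathrm{Fin}}\le\tau_{\mathrm{Sat}}$, and equality would make the common value computable. ∎

In particular, the proportion of satisfiable cells that have a finite instance tends to zero.

## 6 The Limits of Pruning

### 6.1 Finite Instances

**Theorem 6.1**
For the domain and programs of Section 4:
1. Let $F$ be a computable integer function with $F(n)\ge|\mathrm{Fin}_n|$ for all $n$, such as the output size of a finitely sound pruner. Then there is $\alpha>0$ such that $F(n)\ge\exp^\alpha(|\mathrm{Fin}_n|)$ for all large $n$.
2. For every $\alpha>0$ there is a finitely sound pruner with $|\Pi(n)|\le\exp^\alpha(|\mathrm{Fin}_n|)$ for all $n$.

*Proof.* (1) The reals $H(2F(n))-n$, for $n\ge1$, form a computable sequence. By (5.2), all of them are at least $\tau_{\mathrm{Fin}}$. By Theorem 5.8, $\tau_{\mathrm{Fin}}$ is not approximable from above. Their infimum is therefore $\tau_{\mathrm{Fin}}+2\alpha$ for some $\alpha>0$. For large $n$, Lemma 3.2(2) gives
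$$H(F(n))\ge H(2F(n))-\alpha\ge n+\tau_{\mathrm{Fin}}+\alpha\ge H(|\mathrm{Fin}_n|)+\alpha.$$

(2) Choose $m\ge1$ with $3/\log|\mathrm{Fin}_m|\le\alpha$. The pruner has the finite sets $\mathrm{Fin}_0,\dots,\mathrm{Fin}_m$ built in. For $n>m$ it iterates $Ext$ from $\mathrm{Fin}_m$. It is finitely sound by Lemma 5.4. That lemma, together with (5.1), Lemma 3.2(2) and Theorem 5.5, gives
$$H(|\Pi(n)|)\le n-m+H(2|\mathrm{Fin}_m|)\le n-m+H(|\mathrm{Fin}_m|)+\alpha\le H(|\mathrm{Fin}_n|)+\alpha.\qquad∎$$

The pruner in (2) cannot be computed from $\alpha$, since that would make $\tau_{\mathrm{Fin}}$ approximable from above.

### 6.2 Arbitrary Instances

When all instances count, every unnecessary cell can eventually be refuted. A pruner can thus improve as $n$ grows. The next lemma limits how quickly it can do so.

**Lemma 6.2**
Let $m(n)$ be computable, nondecreasing and unbounded for $n\ge n_0$. Suppose that an algorithm computes sets $A(n)$ with
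$$\mathrm{Sat}_{m(n)}\subseteq A(n)\subseteq\mathcal P(\delta_{m(n)})\qquad(n\ge n_0).$$
Then $A(n)\ne\mathrm{Sat}_{m(n)}$ for all large $n$.

*Proof.* By [2] and Lemma 4.3, we can compute for each machine $e$ a property $\Phi_e$ that holds in some loaded state iff $e$ does not halt. Let $d(e)$ be $e$ plus the depth of $\Phi_e$.

By the recursion theorem and the injective form of the $s$-$m$-$n$ theorem [15], there is a computable injective sequence $e_0,e_1,\dots$ of machines that behave as follows. Machine $e_k$ computes the finite set
$$I_k=\{n\ge n_0\mid d(e_k)\le m(n)<d(e_{k+1})\}.$$
It then halts iff every $A(n)$ with $n\in I_k$ contains a cell that asserts $\Phi_{e_k}$.

Suppose that $e_k$ does not halt. Then $\Phi_{e_k}$ holds in some loaded state, and for every $n\in I_k$ the cell of this state belongs to $A(n)$. So $e_k$ halts, a contradiction.

Hence $e_k$ halts and $\Phi_{e_k}$ holds in no loaded state. Every $A(n)$ with $n\in I_k$ then contains a cell outside $\mathrm{Sat}_{m(n)}$. Since $d(e_k)\to\infty$, the sets $I_k$ cover all $n\ge n_0$ with $m(n)\ge d(e_0)$. ∎

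**Theorem 6.3**
For the domain and programs of Section 4:
1. Let $F$ be a computable integer function with $F(n)\ge|\mathrm{Sat}_n|$ for all $n$. Let $\alpha_n$ be a computable nonincreasing sequence of positive rationals that tends to zero. Then $F(n)>\exp^{\alpha_n}(|\mathrm{Sat}_n|)$ for all large $n$.
2. There is a single sound pruner such that, for every $\alpha>0$, we have $|\Pi(n)|\le\exp^\alpha(|\mathrm{Sat}_n|)$ for all large $n$.

*Proof.* (1) Since $H^{-1}$ is computable, there is a computable decreasing sequence of positive rationals $\varepsilon_m$ such that
$$H^{-1}(h+\varepsilon_m)\le H^{-1}(h)+1\qquad(0\le h\le m+4).$$
Let $m=m(n)$ be the largest integer with $1\le m<n$ and $\alpha_n\le\varepsilon_m$. From some $n_0$ on, this function is defined, computable, nondecreasing and unbounded. Put
$$y_n=H^{-1}\big(H(F(n))-n+m+1\big).$$
The monotonicity in Theorem 5.5 gives $y_n\ge|\mathrm{Sat}_{m+1}|$. Compute an integer $Y_n\in[y_n,y_n+2]$, and let $A(n)$ be the output of the second algorithm of Lemma 5.7 on $(m,Y_n)$.

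Suppose that $F(n)\le\exp^{\alpha_n}(|\mathrm{Sat}_n|)$. Then $H(F(n))-n\le\tau_{\mathrm{Sat}}+\varepsilon_m$. Using $\tau_{\mathrm{Sat}}<3$ and (5.2), we obtain
$$Y_n\le H^{-1}(m+1+\tau_{\mathrm{Sat}})+3\le|\mathrm{Sat}_{m+1}|+r_m+5.$$
By (5.3) and Lemma 5.7, $A(n)=\mathrm{Sat}_m$. By Lemma 6.2, this happens for only finitely many $n$.

(2) Let $\Pi(0)=\mathcal P(\delta_0)$. On input $n\ge1$, iterate $Ext$ from $U_m^n$ up to level $n$, for each $1\le m\le n$, and output the smallest result. This is sound by Lemma 5.4. For fixed $m$ and all large $n$ we have $U^n_m=\mathrm{Sat}_m$. The calculation in Theorem 6.1(2) then gives
$$H(|\Pi(n)|)\le H(|\mathrm{Sat}_n|)+3/\log|\mathrm{Sat}_m|.$$
The last term is arbitrarily small for large $m$. ∎

**Corollary 6.4**
For the domain and programs of Section 4, let $\Pi$ be a sound pruner. Then there is a sound pruner $\Pi'$ such that, for every fixed $j$,
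$$\log^{(j)}|\Pi(n)|-\log^{(j)}|\Pi'(n)|\to\infty.$$
In particular, $|\Pi(n)|$ eventually exceeds every quasi-polynomial in $|\Pi'(n)|$, and hence in $|\mathrm{Sat}_n|$. The same holds for finitely sound pruners and $\mathrm{Fin}_n$.

*Proof.* Every pruner in question has $H(|\Pi'(n)|)\ge n$. By Lemma 3.2(3), it suffices to find $\Pi'$ with $H(|\Pi'(n)|)+1/n\le H(|\Pi(n)|)$ for all large $n$.

In the finite case, take $\alpha$ from Theorem 6.1(1) and apply Theorem 6.1(2) with $\alpha/2$.

In the general case, Theorem 6.3(1) gives $H(|\mathrm{Sat}_n|)+1/n<H(|\Pi(n)|)$ for all $n$ beyond some $n_1$. For these $n$, the new pruner searches for an $s$ with $H(|U^s_n|)+1/n<H(|\Pi(n)|)$ and outputs $U_n^s$. Such an $s$ exists, and it can be found because strict inequalities between computable reals are semidecidable. For $n\le n_1$, it outputs $\Pi(n)$. ∎

### 6.3 Limitations of the Upper Bounds

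The upper bounds rely on the freedom to combine maps in Lemma 5.1. One fixed test can remove this freedom.

**Theorem 6.5**
There is a sentence $\chi$, using additional fluents that no action changes, with the following properties.
1. For every $n$, at most $n+2$ cells of $\mathcal P(\delta_n)$ hold in finite instances of $Ready\wedge\chi$.
2. For every pruner $\Pi$ that always keeps these cells, there is a constant $e$ such that $|\Pi(n)|\ge|\mathrm{Fin}_{n-e}|$ for all $n\ge e$.

*Proof.* For a finite map $M$ with a distinguished root, let $M^{(e)}$ be obtained by putting a path of $e$ new non-depot places in front of the root and moving the root to the start of this path. Let $\mathcal L$ contain $M^{(e)}$ whenever machine $e$ halts with output $M$. The set $\mathcal L$ is recursively enumerable.

Consider finite structures with a distinguished subset $V$ that carries a rooted map. Require this map to be isomorphic to one that enters $\mathcal L$ within $N$ steps, where $N$ is the size of the structure. This is an isomorphism-closed property in NP. By Fagin's theorem [7], every such property is defined by an existential second-order sentence $\exists\vec R.\,\chi_0$.

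Treat $\vec R$ and $V$ as new fluents, identify the root with the truck's place, and relativize $\chi_0$ to a further unary fluent $W$. Let $\chi$ also say that $V\subseteq W$, and that the truck's place and all endpoints of roads lie in $V$. Up to isomorphism and isolated places, the rooted maps of the finite instances of $Ready\wedge\chi$ are exactly those in $\mathcal L$.

Each machine $e\le n$ contributes at most one cell of $\mathcal P(\delta_n)$. All machines $e>n$ contribute the same cell, since $n$ actions cannot take the truck off the initial path. This proves (1).

For (2), the recursion theorem gives a machine $e$ that searches for $n$ and $M$ such that the cell $c_n$ at the root of $M^{(e)}$ is not in $\Pi(n)$, and then outputs $M$. If it halted, $M^{(e)}$ would belong to $\mathcal L$, contrary to the assumption on $\Pi$. So $\Pi(n)$ contains these cells for all $M$. Applying $next$ $e$ times recovers the cell $c_{n-e}$ at the root of $M$. There are therefore at least $|\mathrm{Fin}_{n-e}|$ of them. ∎

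## 7 Related Work

The induced partitions and the problem of avoiding their unsatisfiable formulas come from Beck and Lakemeyer [1], who build on symbolic dynamic programming [5]. Sanner and Boutilier use decision diagrams and theorem proving for the corresponding problem in first-order MDPs [17]. They report that policies grow faster when the prover has difficulty refuting inconsistent cases [16]. These works give methods for pruning. We know of no earlier result that determines the best overhead attainable by such methods.

The cells produced by nested choices of arguments are closely related to Hintikka's constituents [10] and Fine's modal normal forms [8]. Consistency of constituents is undecidable, so the exact number of consistent ones is not computable. Tower bounds on the number of first-order types are also well known; see, for example, [14]. Neither fact determines how well such a count can be approximated. Our results depend on a recurrence precise enough to detect a single cell at any lower level.

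Several of our techniques are borrowed. Lemma 4.3 adapts the spy-point method of Blackburn and Seligman [3], and undecidability with a single bound state variable is due to Marx [12]. We include a proof because the box can only be retrieved by driving back to it, and because we need finite maps too. The nested bounds in Theorem 5.5 follow the pattern of Wright's representation of a sequence by iterated exponentials of one constant [18]. Recovering exact answers from an approximate total, as in Lemma 5.7, is the idea behind Chaitin's $\Omega$ [6].

Noncomputable growth constants are known for multidimensional shifts of finite type [11], where the system is built to realize a given number. No machine enters the definitions of $\tau_{\mathrm{Sat}}$ and $\tau_{\mathrm{Fin}}$. Corollary 6.4 resembles Blum's speed-up theorem [4], with output size in place of running time. Fractional exponentials have appeared as lower bounds in circuit complexity [13]; in Theorem 6.1 they are both the lower and the upper bound.

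## 8 Conclusions

For one truck, one box and $n$ freely chosen actions on a map of one-way roads, we have determined how far the pruning in [1] can be improved. The unpruned partition is about one and a half exponentials larger than necessary. An explicit rule reduces the excess to less than a twentieth of an exponential, and any fixed positive fraction can be reached. No algorithm reduces it to a polynomial or a quasi-polynomial.

The lower bounds are asymptotic and do not predict the behaviour on the short programs tested in [1]. They do not apply to abstractions that merge satisfiable cells. Nor do they apply to an interpreter that creates a cell only when it encounters it, since such an interpreter never stores an unsatisfiable one.

We do not know whether the same threshold holds with several boxes, or for Hintikka's constituents over all graphs. In both cases we lack a recurrence as precise as that of Section 5.
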